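# A Simple Embedding for Point Sets under Translation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Measure the distance between two point sets by the number of insertions and deletions needed to turn one into a translate of the other. For sets of at most $n$ points in an integer grid of constant dimension and polynomial size, Cho and Mount gave a randomized embedding of this distance into $L_1$ with distortion $O(\log^2 n)$. Its upper bound always holds, and its lower bound holds for each pair of sets with a prescribed probability. We give a short, elementary proof of their theorem with the same constants. The proof needs neither a compression of the grid nor fast convolution. It places the points on a circle by a random multiplication and slides a window around the circle. The dimension of the embedding improves by a factor of $\log n$, and the running time by a factor of $\log^2 n$.

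**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Point pattern matching, metric embedding, translation invariance, pairwise independence.

## 1. INTRODUCTION

Suppose that we wish to search a database for a point pattern whose position is unknown, and which may have lost or gained some points. If every pattern can be converted to a vector so that similar patterns give nearby vectors, the task becomes ordinary nearest neighbor search. The conversion must ignore translations, react mildly to outliers, and keep dissimilar patterns apart. Geometric hashing [12] handles translations by describing a pattern relative to each of its own points. Cho and Mount [6] gave a conversion that provably meets all three requirements and runs in nearly linear time. Our aim is to prove their result more simply.

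We follow their notation. Write $\mathbb{Z}_u=\{0,\dots,u-1\}$, and write $\mathbb{Z}_u^d(\le n)$ for the family of subsets of $\mathbb{Z}_u^d$ with at most $n$ points. With $\Delta$ denoting symmetric difference, the distance between two such sets is

$$\langle P\,\Delta\,Q\rangle=\min_{t\in\mathbb{Z}^d}|(P+t)\,\Delta\,Q|.$$

The space $\ell_1^m$ is $\mathbb{R}^m$ with the $L_1$ norm, and $\log$ has base 2. Running times refer to a word RAM in which operating on, or randomly drawing, an $O(\log n)$-bit integer takes constant time.

**Theorem 1.** *Let $n$ be sufficiently large, $u\le n^{O(1)}$, $d$ a constant, and $0<\beta\le 1/2$. There is a randomized map $\Psi\colon\mathbb{Z}_u^d(\le n)\to\ell_1^m$, with $m=O(n\log n\log(1/\beta))$, such that for each pair $P,Q\in\mathbb{Z}_u^d(\le n)$:*

*(i) $\|\Psi P-\Psi Q\|_1\le(2\log n)\,\langle P\,\Delta\,Q\rangle$ for every outcome of the random choices, and*

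*(ii) $\|\Psi P-\Psi Q\|_1\ge\frac{1}{17\log n}\,\langle P\,\Delta\,Q\rangle$ with probability at least $1-\beta$.*

*The vector $\Psi P$ can be computed in time $O(n\log^2 n\log(1/\beta))$.*

Larger failure probabilities are covered by taking $\beta=1/2$. Theorem 1 of [6] has the same two inequalities, with dimension $O(n\log^2 n\log(1/\beta))$ and time $O(n\log^4 n\log(1/\beta))$.

The proof in [6] is the only earlier one we know for the full statement. Other related work concerns strings under cyclic shifts. The earth mover embedding of Andoni, Indyk and Krauthgamer [2], applied to the rotations of a binary string of length $s$, gives distortion $O(\log^2 s)$. Andoni, Goldberger, McGregor and Porat [1] construct fingerprints that are compatible with shifts, and Golan *et al.* [7] attach sketches to positions chosen consistently under shifts. These results do not directly give a running time nearly linear in the size of a sparse set.

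Cho and Mount form a histogram of the outcomes of a random probe applied at *every position* of the grid. Much of their proof goes into making this affordable. They compress the grid modulo a random prime of size $O(n\log n)$, which requires counting primes and controlling the loss from collisions for all translations at once. They then hash the outcomes with a random binary matrix, and merge this step with the probing by means of fast convolution.

We keep their histogram and their way of combining scales and repetitions, but we probe only at the *points of the set*, so no compression is needed. The difficulty with doing so is that one outlier might disturb all the probes, which would ruin (i). We avoid this by letting the set determine its own windows. After the points are placed on a circle, each point receives the arc reaching to its $\ell$th successor, and it records the points that a random rotation carries into that arc. No position lies in more than $\ell$ arcs, which gives the upper bound. A first-moment estimate gives the lower bound, and a sliding window gives the running time.

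The first-moment estimate is in the spirit of min-wise hashing [3] and of Thorup's analysis of bottom-$k$ sampling under pairwise independence [11]. We shorten the records with polynomial fingerprints in the style of Karp and Rabin [9] and the hash function of Carter and Wegman [4]. The facts we need about these tools are proved below.

## 2. PRELIMINARIES

As in [6], we first pass to one dimension.

**Lemma 2.1.** *The map $g(x)=\sum_{i=0}^{d-1}x_i(2u)^i$ sends $\mathbb{Z}_u^d$ injectively into $\mathbb{Z}_{(2u)^d}$, and $\langle gP\,\Delta\,gQ\rangle=\langle P\,\Delta\,Q\rangle$ for all $P,Q\subseteq\mathbb{Z}_u^d$.*

PROOF. If $g$ vanishes on a nonzero integer vector, the first nonzero coordinate of that vector is divisible by $2u$. Hence, for $x,a,y,b\in\mathbb{Z}_u^d$, we have $g(x)-g(a)=g(y)-g(b)$ if and only if $x-a=y-b$. So $g$ is injective, which also settles the case of an empty set. For nonempty sets, $g$ preserves every term on the right side of

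$$\langle P\,\Delta\,Q\rangle=|P|+|Q|-2\max_{a\in P,\,b\in Q}|(P-a)\cap(Q-b)|.\qquad\square$$

Since $(2u)^d\le n^{O(1)}$, we assume from now on that $d=1$. By Bertrand's postulate, fix a prime $p$ with $n^2u\le p\le 2n^2u$. Write $[y]$ for $y\bmod p$. Point sets and their translates remain sets of ordinary integers.

A *probe* is a function $h(x)=[\alpha x+\gamma]$, where $\alpha\in\mathbb{Z}_p\setminus\{0\}$ and $\gamma\in\mathbb{Z}_p$. In a *random probe*, $\alpha$ and $\gamma$ are uniform and independent.

**Lemma 2.2.** *Let $h$ be a random probe, $v$ an integer, and $s\in\mathbb{Z}_p$. Then $\Pr[h(v)=s]=1/p$. Conditioned on this event, for each integer $w$ not divisible by $p$, the value $[\alpha w]$ is uniform on $\mathbb{Z}_p\setminus\{0\}$ and $h(v+w)$ is uniform on $\mathbb{Z}_p\setminus\{s\}$.*

PROOF. For each $\alpha$, exactly one $\gamma$ gives $h(v)=s$. So this event has probability $1/p$ and leaves $\alpha$ uniform. Multiplication by $w$ permutes the nonzero residues, and $h(v+w)=[s+\alpha w]$. □

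## 3. TRANSLATION-INVARIANT MAPPING

Fix an integer $\ell\ge1$, called the *scale*, and a probe $h(x)=[\alpha x+\gamma]$. Regard $\mathbb{Z}_p$ as a circle, and place each point $a$ of a set $P\in\mathbb{Z}_u(\le n)$ at position $[\alpha a]$. These positions are distinct. Let $I(a)$ be the arc that begins at $[\alpha a]$ and runs forward, stopping just before the $\ell$th next point of $P$. If $|P|\le\ell$, let $I(a)$ be the whole circle.

A position can lie only in the arcs of the first $\ell$ points met on walking backward from it. Therefore

$$\text{every position lies in at most $\ell$ of the arcs $I(a)$.}\tag{1}$$

Define the *view* from $a\in P$ to be

$$V_h(P,a)=\{x-a\;:\;x\in P,\ h(x)\in I(a)\}.$$

Figure 1 gives an example. The position $h(x)$ lies $h(x-a)$ steps ahead of $[\alpha a]$. So, writing $A=P-a$, we have

$$V_h(P,a)=\{v\in A\;:\;\text{fewer than $\ell$ elements $w\in A$ satisfy }1\le[\alpha w]\le h(v)\}.\tag{2}$$

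In particular, the view depends only on $P-a$, so it is invariant under translation.

| $a$ | $[\alpha a]$ | $h(a)$ | $I(a)$ | $V_h(P,a)$ |
|---|---|---|---|---|
| 0 | 0 | 2 | $0,1,2$ | $\{0,3\}$ |
| 4 | 1 | 3 | $1,\dots,8$ | $\{-4,-3,0\}$ |
| 1 | 3 | 5 | $3,\dots,10$ | $\{0,3\}$ |
| 3 | 9 | 0 | $9,10,0$ | $\{0\}$ |

*Figure 1: The views of $P=\{0,1,3,4\}$ for $\ell=2$ and $h(x)=(3x+2)\bmod 11$. A small prime is used for illustration.*

The next two lemmas say that one outlier affects few views, and that views expose the mismatches between distant sets.

**Lemma 3.1.** *For every probe $h$, inserting a point $x\in\mathbb{Z}_u\setminus P$ into $P$ changes the views from at most $2\ell$ of the old points.*

PROOF. If $[\alpha x]\notin I(a)$, the insertion leaves $I(a)$ unchanged. If also $h(x)\notin I(a)$, it leaves the view from $a$ unchanged. By (1), each of these two conditions fails for at most $\ell$ points $a$. □

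**Lemma 3.2.** *Let $P,Q\in\mathbb{Z}_u(\le n)$ satisfy $\ell\,\langle P\,\Delta\,Q\rangle\ge|P|+|Q|$, and let $a\in P$ and $b\in Q$. With probability at least $1/4$, a random probe $h$ satisfies*

$$V_h(P,a)\not\subseteq Q-b\qquad\text{or}\qquad V_h(Q,b)\not\subseteq P-a.$$

PROOF. Put $A=P-a$ and $B=Q-b$. The hypothesis gives $\ell|A\setminus B|+\ell|B\setminus A|\ge|A|+|B|$. By symmetry we may assume that $\ell q\ge|A|$, where $q=|A\setminus B|$. In particular $q\ge1$.

For $v\in A\setminus B$, let $G_v$ be the event that $v$ minimizes $h$ over $A\setminus B$ and lies in $V_h(P,a)$. These $q$ events are disjoint, because $h$ is injective on $A$. Each implies the conclusion, so it suffices to show that $\Pr[G_v]\ge1/(4q)$.

Condition on $h(v)=s$ and apply Lemma 2.2. The event $G_v$ can fail in two ways.

* Another element of $A\setminus B$ has a value of $h$ below $s$. This has probability at most $(q-1)s/(p-1)$.
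* The view omits $v$. By (2), at least $\ell$ elements $w\in A$ then satisfy $1\le[\alpha w]\le s$. The expected number of such elements is at most $|A|s/(p-1)$. By Markov's inequality and $|A|\le\ell q$, this has probability at most $qs/(p-1)$.

As $2q\le p$, the two bounds sum to $(2q-1)s/(p-1)\le 2qs/p$. Averaging over $s$ gives

$$\Pr[G_v]\;\ge\;\frac1p\sum_{s=0}^{p-1}\max\Bigl(0,\,1-\frac{2qs}{p}\Bigr)\;\ge\;\int_0^1\max(0,\,1-2qy)\,dy\;=\;\frac1{4q},$$

where the second inequality holds because the integrand is nonincreasing. □

We now combine several views into a short label. Let $k=\lceil3\log n\rceil$. Independently choose random probes $h_0,h_1,\dots,h_k$ and a uniform $z\in\mathbb{Z}_p\setminus\{0\}$. The same choices serve for all sets. For $a\in P$, form the following Laurent polynomial over the field $\mathbb{Z}_p$:

$$F_{P,a}(Z)=\sum_{i=1}^{k}\ \sum_{v\in V_{h_i}(P,a)}Z^v.$$

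The *label* of $a$ in $P$ is $h_0(F_{P,a}(z))\bmod 20n$. Let $\Phi_\ell P\in\mathbb{R}^{20n}$ be the histogram of labels, whose $j$th coordinate counts the points of $P$ with label $j$. Like the views, it is invariant under translation.

**Lemma 3.3.** *Let $n$ be sufficiently large and $P,Q\in\mathbb{Z}_u(\le n)$. Put $\delta=\langle P\,\Delta\,Q\rangle$ and $N=|P|+|Q|$. Then*

*(i) $\|\Phi_\ell P-\Phi_\ell Q\|_1\le(4k+1)\,\ell\delta$ always, and*

*(ii) if $\ell\delta\ge N$, then $\mathrm{E}\,\|\Phi_\ell P-\Phi_\ell Q\|_1\ge\frac{11}{12}N$.*

*The vector $\Phi_\ell P$ can be computed in $O(n\log n)$ time.*

PROOF. By Lemma 3.1, an insertion changes at most $2k\ell$ old labels and adds one new label. It therefore moves the histogram by at most $4k\ell+1\le(4k+1)\ell$, and the same holds for a deletion. We can turn $P$ into $Q$ by deleting points, translating, and inserting points, with $\delta$ deletions and insertions in all. This proves (i).

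For (ii), fix $a\in P$ and $b\in Q$. Their labels can agree in three ways.

* *The polynomials $F_{P,a}$ and $F_{Q,b}$ are equal.* Suppose that one of $h_1,\dots,h_k$ satisfies the conclusion of Lemma 3.2, say with $v\in V_{h_i}(P,a)$ and $v\notin Q-b$. The coefficient of $Z^v$ is then zero in $F_{Q,b}$, and between $1$ and $k<p$ in $F_{P,a}$. So equality has probability at most $(3/4)^k$.
* *The polynomials differ but agree at $z$.* Their difference, multiplied by $Z^{u-1}$, is a nonzero polynomial of degree at most $2u-2$. It vanishes at $z$ with probability at most $(2u-2)/(p-1)\le2/n^2$.
* *The values at $z$ differ but the labels agree.* By Lemma 2.2, given the image of one value under $h_0$, the image of the other is uniform over the remaining $p-1$ elements of $\mathbb{Z}_p$. At most $(p-1)/(20n)$ of these give the same label. So this has probability at most $1/(20n)$.

Since $(3/4)^3<1/2$, we have $(3/4)^k=o(1/n)$. Thus, for large $n$, the two labels agree with probability at most $1/(12n)$. By a union bound over the other set, each of the $N$ points has probability at least $11/12$ of carrying a label that the other set does not use. Every such point contributes $1$ to $\|\Phi_\ell P-\Phi_\ell Q\|_1$. This proves (ii).

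To compute $\Phi_\ell P$, first find $z^x$ and $z^{-x}$ for all $x\in P$ by repeated squaring, in $O(n\log n)$ time. The contribution of one probe $h$ to $F_{P,a}(z)$ is

$$z^{-a}\sum_{x\in P:\ h(x)\in I(a)}z^x.$$

Sort the positions $[\alpha x]$ and the positions $h(x)$. As $p\le n^{O(1)}$, radix sort does this in $O(n)$ time. When $a$ runs through $P$ in circular order, both ends of $I(a)$ move forward, each at most once around the circle. A running sum therefore gives all the contributions of $h$ in $O(n)$ time. The $k$ probes take $O(n\log n)$ time in total. □

## 4. EMBEDDING

We now prove Theorem 1. Let $L=\{1,2,4,\dots,2^{\lceil\log 2n\rceil}\}$ and $r=\lceil72\ln(1/\beta)\rceil$. For each $\ell\in L$, take independent copies $\Phi_{\ell,1},\dots,\Phi_{\ell,r}$ of $\Phi_\ell$. Define $\Psi$ as the concatenation

$$\Psi P=\frac{1}{7r\log n}\Bigl(\frac{1}{\ell}\,\Phi_{\ell,j}P\Bigr)_{\ell\in L,\ 1\le j\le r}.$$

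Its dimension is $20nr|L|=O(n\log n\log(1/\beta))$. Fix $P$ and $Q$, and let $\delta$ and $N$ be as in Lemma 3.3.

For part (i), Lemma 3.3(i) gives, for large $n$,

$$\|\Psi P-\Psi Q\|_1\;\le\;\frac{|L|\,(4k+1)}{7\log n}\,\delta\;\le\;\frac{(\log n+3)(12\log n+5)}{7\log n}\,\delta\;\le\;2\delta\log n.$$

For part (ii), we may assume $\delta\ge1$. Then $1\le N/\delta\le2n$, so some $\ell\in L$ satisfies $N/\delta\le\ell<2N/\delta$. The variables $X_j=\|\Phi_{\ell,j}P-\Phi_{\ell,j}Q\|_1/N$ are independent and lie in $[0,1]$. By Lemma 3.3(ii), each has mean at least $11/12$.

Hoeffding's inequality [8] states that the average of $r$ independent variables in $[0,1]$ falls below its mean by $\varepsilon$ or more with probability at most $e^{-2r\varepsilon^2}$. With $\varepsilon=1/12$, the average of the $X_j$ is at least $5/6$, except with probability at most $e^{-r/72}\le\beta$. In that case the scale $\ell$ alone gives

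$$\|\Psi P-\Psi Q\|_1\;\ge\;\frac{1}{7\log n}\cdot\frac{5N}{6\ell}\;\ge\;\frac{5\delta}{84\log n}\;\ge\;\frac{\delta}{17\log n}.$$

Finally, computing the $r|L|$ histograms takes $O(n\log^2n\log(1/\beta))$ time by Lemma 3.3. This completes the proof. □

*Remark.* The prime $p$ is fixed once, independently of the point sets. Testing random candidates for primality finds it in expected polylogarithmic time. For a worst-case bound that includes this step, stop after $O(\log n\log(1/\beta))$ candidates, so that the search fails with probability at most $\beta/2$. Use the zero map if it fails, and otherwise use the construction above with $\beta/2$ in place of $\beta$.

## 5. CONCLUSIONS

We have reproved the embedding theorem of Cho and Mount, with smaller dimension and running time, using windows that the point set defines for itself. Their bounded overlap limits the effect of an outlier, a random rotation lets them find mismatches, and their circular order lets one sweep evaluate them all.

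The setting is still that of [6]: coordinates are polynomially bounded integers, matching points coincide exactly, and the only transformations are translations. Cho's dissertation [5] discusses point pattern searching more broadly. The distortion also remains $O(\log^2n)$, with one logarithm from the number of scales and one from the union bound over the points of the other set. For binary strings of length $n$ under cyclic shifts, Khot and Naor [10, Corollary 3.9] show that every embedding into $L_1$ has distortion $\Omega(\log n)$. We do not know whether $O(\log n)$ can be achieved for point sets.
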